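# Limits of the Small-World Property in Score-Based Social Distance Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a score-based social distance game, an agent values each member of its coalition according to their distance within the coalition. Under an *open* scoring vector $s=(s_1,\dots,s_\delta)$, all distances beyond $\delta$ receive the last score. Ganian et al. showed that individually rational coalitions then have bounded diameter, and asked whether the same is true of welfare-maximizing ones.

We answer this question for every open vector with $s_1>0>s_\delta$. An explicit condition on the scores decides whether the diameter is bounded. Whenever it is not, the largest diameter on networks with at most $n$ agents is $2\log_\rho\log n+O(1)$, where $\rho$ is an algebraic number determined by the last distance at which the score decreases. On networks of treewidth $k$ the diameter is $O(k)$, and this is tight if $s_3>0$. In particular, welfare can be maximized in polynomial time for every fixed vector of this kind and every fixed bound on the treewidth.

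## 1 Introduction

Agents who form groups in a social network tend to prefer those who are near them. Social distance games (SDGs), introduced by Brânzei and Larson [2011], model this tendency through utilities that depend on distances inside a coalition. A basic test for such a model is the *small-world property*: the coalitions it produces should have small diameter, however large the network is. Brânzei and Larson verified this for core partitions. Later work on their model treated Nash stability [Balliu et al., 2019] and optimal partitions of trees [Okubo et al., 2019], and Flammini et al. [2021] generalized it using scoring vectors.

Ganian et al. [2023] proposed a non-normalized variant, in which an agent receives the score $s(d)$ from each member of its coalition at distance $d$. Their main model forbids distances larger than the length $\delta$ of the scoring vector. It thus has the small-world property by definition, and their algorithm for networks of bounded treewidth relies on this. They also considered *open* vectors, under which distant agents are tolerated at the score $s_\delta<0$. For these they bounded the diameter of individually rational and Nash stable coalitions by a constant. They left open whether welfare-maximizing coalitions obey such a bound, and whether their algorithm for welfare maximization extends. We are not aware of any subsequent progress on the first question.

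**Contribution.** We show that the small-world property fails, determine exactly for which vectors it fails, and find the worst diameter up to an additive constant. Let $s_1>0>s_\delta$. Call $d$ a *drop* if $s(d)>s(d+1)$. Let $r$ be the largest drop and, if $r\ge2$, let $q$ be the smallest drop other than $1$. Define

$$
p_q=\begin{cases}\sin^2\dfrac{\pi}{q+2}&\text{if $q$ is even,}\\[2mm] 4\sin^2\dfrac{\pi}{2q+4}&\text{if $q$ is odd,}\end{cases}
\qquad\text{and define $\rho>1$ by}\qquad \rho^{-\lfloor r/2\rfloor}+\rho^{-\lceil r/2\rceil}=1 .
$$

Our main result (Theorem 12) is that welfare-maximizing coalitions have bounded diameter if and only if

$$r=1\qquad\text{or}\qquad p_q\,s_1+(1-p_q)\,s_2\le 0 .$$

For every other vector, the largest diameter on networks with at most $n$ agents is $2\log_\rho\log n+O(1)$. The lower bound is attained on networks with a unique optimal outcome, so it cannot be avoided by breaking ties differently. Table 1 gives some examples.

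| open vector | $q$ | $r$ | $p_q$ | largest diameter |
|---|---|---|---|---|
| $(1,0,-1)$ and $(2,-1,-2)$ | 2 | 2 | $1/2$ | $2\log_2\log n+O(1)$ |
| $(1,-1,-2)$ | 2 | 2 | $1/2$ | at most $2$ |
| $(2,-1,-1,-2)$ | 3 | 3 | $(3-\sqrt5)/2$ | $2\log_\varphi\log n+O(1)$ |
| $(3,-2,-2,-3)$ | 3 | 3 | $(3-\sqrt5)/2$ | at most $3$ |
| $(4,-1,-1,-1,-2)$ | 4 | 4 | $1/4$ | $4\log_2\log n+O(1)$ |
| $(3,-1,-1,-1,-2)$ | 4 | 4 | $1/4$ | at most $4$ |

*Table 1: Examples of the dichotomy. Here $\varphi$ is the golden ratio.*

The construction starts from an observation of Ganian et al. [2023, Lemma 2]: an agent with negative utility may be kept in an optimal coalition because it shortens the distances between others. A remote agent costs $\Theta(n)$ welfare, so it pays for itself if it provides the only short route for sufficiently many times $n$ pairs. Two blocks of $n/x$ and $n/y$ agents can therefore support about $n/(xy)$ such agents, and these form a new block farther out. The logarithms of $x$, $y$ and $xy$ satisfy a Fibonacci-type recurrence, which is the source of $\rho$. The thresholds $p_q$ decide whether this process can start. They come from an extremal problem on the diameter of graphs in which every cut is dense, which we solve exactly.

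We then turn to networks of treewidth $k$ (Theorem 14). Here the diameter is $O(k)$, and this is tight when $s_3>0$. If $s_2\le0$ or $r=2$, the vectors without the small-world property give diameter $2\log_\rho\log k+O(1)$ instead. The linear bound extends the algorithm of Ganian et al. to open vectors (Corollary 15).

Several of our tools are standard. Growing balls and bounding cuts by routing paths go back at least to Leighton and Rao [1999]. The fact that optimal clusters for a two-valued objective have dense cuts is familiar from the constant Potts model and from LambdaCC [Traag et al., 2011; Veldt et al., 2018]. We avoid short cycles by using finite quotients of a free group, as in Margulis [1982].

## 2 Preliminaries

Logarithms without a stated base are binary. The scoring vector is fixed, and all constants, including those in asymptotic notation, depend only on it. For a graph $G$, we write $B(v,i)$ for the set of vertices at distance at most $i$ from $v$, and $\partial X$ for the set of vertices outside $X$ with a neighbor in $X$.

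**Social Distance Games.** A *network* is a simple graph $G=(N,E)$ on a set $N$ of agents. An *open scoring vector* is a non-increasing integer vector $s=(s_1,\dots,s_\delta)$, extended by $s(d)=s_d=s_\delta$ for $d>\delta$. **Throughout, we assume $s_1>0>s_\delta$.** Otherwise either the singletons or the connected components form an optimal outcome.

An *outcome* $\Pi$ is a partition of $N$ into *coalitions*. If $u$ and $v$ lie in the same coalition $C$, let $\operatorname{dist}_\Pi(u,v)$ be their distance in $G[C]$. Otherwise they are *separated*, and $\operatorname{dist}_\Pi(u,v)=\infty$. Let $W(\Pi)$ be the sum of $s(\operatorname{dist}_\Pi(u,v))$ over all unordered pairs of distinct agents that are not separated. The social welfare is $2W(\Pi)$, and $\Pi$ is *optimal* if it maximizes $W$.

We score disconnected pairs within a coalition by $s(\infty)=s_\delta$. Splitting a disconnected coalition into its components strictly increases $W$, so the convention $s(\infty)=-\infty$ gives the same optimal outcomes.

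Let $D_s(n)$ be the largest diameter of a coalition in an optimal outcome on a network with at most $n$ agents. Let $D_s^{\mathrm{tw}}(k)$ be the corresponding supremum over networks of treewidth at most $k$. Drops and the numbers $r,q,p_q,\rho$ are as in the introduction.

**Cohesive Networks.** A network is *cohesive* if the grand coalition $\{N\}$ is optimal. Every coalition of an optimal outcome induces a cohesive network, and cohesive networks are connected. Put

$$\lambda=-s_\delta,\qquad w(d)=s(d)+\lambda,\qquad \kappa=w(1)/\lambda>1 .$$

Then $w(d)>0$ exactly when $d\le r$. The *loss* of a pair under $\Pi$ is the non-negative integer $w(\operatorname{dist}_G(u,v))-w(\operatorname{dist}_\Pi(u,v))$. The pair is *damaged* if its loss is positive. In that case $\operatorname{dist}_G(u,v)\le r$, and every shortest $u$–$v$ path meets at least two coalitions. Comparing the two outcomes pair by pair gives

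$$W(\{N\})-W(\Pi)=(\text{total loss})-\lambda\cdot(\text{number of separated pairs}).\tag{1}$$

Since each loss is at most $w(1)$, we obtain the following.

**Observation 1.** *If an outcome in a cohesive network damages $z$ pairs, then it separates at most $\kappa z$ pairs.*

**Treewidth.** We refer to Cygan et al. [2015] for tree decompositions. An $n$-vertex graph of treewidth $k$ has at most $kn$ edges. We use two further known facts.

**Proposition 2** (standard). *Let $G$ have $n$ vertices and treewidth at most $k$, and let $t\ge1$. There is a set $S$ of at most $2t(k+1)$ vertices such that every component $Q$ of $G-S$ satisfies $|Q|\le n/t$ and $|\partial Q|\le 2(k+1)$.*

To obtain $S$, root a tree decomposition. Repeatedly mark a lowest node whose subtree contains more than $n/t$ undeleted vertices, and delete those vertices. At most $t$ nodes are marked. Closing them under lowest common ancestors at most doubles their number and leaves each unmarked part of the tree adjacent to at most two marked nodes [Fomin et al., 2012]. Let $S$ be the union of the marked bags.

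**Proposition 3** ([Ganian et al., 2023, Theorem 7]). *Fix $k$ and a non-increasing integer vector, and let all distances beyond its length score $-\infty$. Then an optimal outcome can be computed in polynomial time on networks of treewidth at most $k$.*

## 3 Structural Properties of Optimal Coalitions

This section contains the upper bounds for general networks. We first prove one that applies to all vectors, and then identify vectors for which the diameter is at most $q$.

### 3.1 The Growth of Balls

In the next two lemmas, $G$ is a cohesive network with $n$ agents, $v$ is an agent, and $n_i=|B(v,i)|$, with $n_i=0$ for $i<0$.

**Lemma 4.** *If $i\ge0$ and $n_i\le n/2$, then*

$$n_i\,n\le 2\kappa\,(n_{i+r}-n_{i-r})^2,\tag{2}$$

$$n_i\,n\le 2\kappa\Big(n_i\,n_{i+r}+\sum_{j=1}^{r-1}n_{i+j}\,n_{i+r-j}\Big).\tag{3}$$

*Moreover, $n_{jr}\ge n^{1-2^{-j}}/(2\kappa)$ for every $j\ge0$.*

*Proof.* Split $N$ into $B(v,i)$ and its complement. This separates at least $n_in/2$ pairs. A damaged pair is joined by a path of length at most $r$ that crosses the cut. Both its agents therefore lie in $B(v,i+r)\setminus B(v,i-r)$, and Observation 1 gives (2).

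At most $n_in_{i+r}$ damaged pairs have an agent in $B(v,i)$. For any other damaged pair, the path visits $B(v,i)$ after $j$ steps for some $1\le j\le r-1$. Its ends then lie in $B(v,i+j)$ and $B(v,i+r-j)$. This gives (3).

Finally, $n_{i+r}^2\ge n_in/(2\kappa)$ holds by (2) if $n_i\le n/2$, and trivially otherwise. The last assertion follows by induction from $n_0=1$. ∎

**Lemma 5.** *Let $r\ge2$ and $\Lambda\ge2$. If $n_t\ge n/\Lambda$, then $n_{t'}>n/2$ for some $t'\le t+\log_\rho\log\Lambda+O(1)$. If $r=1$, then $n_{t'}>n/2$ for some $t'=O(1)$.*

*Proof.* Let $c=4\kappa r$ and $\varepsilon=1/(2c)$, and let $T$ be the smallest index with $n_T>\varepsilon n$. If $0\le i<T-r$, then the first term on the right of (3) is at most $n_in/2$. Hence

$$n_i\,n\le4\kappa\sum_{j=1}^{r-1}n_{i+j}\,n_{i+r-j}.\tag{4}$$

For $r=1$ this is impossible, so $T\le1$.

Let $r\ge2$, and put $y_i=\log(n/(cn_i))$. Then $y_i\ge1$ for $0\le i<T$, and (4) gives

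$$y_i\ge\min_{1\le j<r}\,(y_{i+j}+y_{i+r-j})\qquad(0\le i<T-r).$$

By convexity and the definition of $\rho$, we have $\rho^{-j}+\rho^{-(r-j)}\ge1$ for every integer $1\le j<r$. Downward induction now yields $y_i\ge\rho^{T-r-i}$ for all $0\le i<T$. Since $y_t\le\log\Lambda$, we conclude that $T\le t+r+\log_\rho\log\Lambda$.

It remains to pass from $\varepsilon n$ to $n/2$. By (2), every $i\ge T$ with $n_i\le n/2$ satisfies $n_{i+r}-n_{i-r}\ge n\sqrt{\varepsilon/(2\kappa)}$. These differences sum to at most $2rn$, so there are only $O(1)$ such indices. ∎

Two balls that each contain more than half of the agents intersect. Taking $t=0$ and $\Lambda=n$ therefore gives our general bound.

**Corollary 6.** *If $r=1$, then $D_s(n)=O(1)$. If $r\ge2$, then $D_s(n)\le2\log_\rho\log n+O(1)$.*

### 3.2 Coalitions with Dense Cuts

We next determine how long a graph can be if all its cuts have edge density at least $p$. The sizes of the layers of a breadth-first search lead to the inequalities in the following lemma. In Lemmas 7 and 8, $q\ge2$ is any integer and $\theta=\pi/(q+2)$.

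**Lemma 7.** *Let $x_0,\dots,x_{q+1}$ be positive reals with sum $1$, and let $L_j=x_0+\dots+x_j$. If*

$$x_jx_{j+1}\ge p\,L_j(1-L_j)\qquad(0\le j\le q),\tag{5}$$

*then $p<p_q$.*

*Proof.* It suffices to derive a contradiction for $p=p_q$. Put $L_{-1}=0$.

**Even $q$.** Write $L_j=\sin^2\phi_j$ with $\phi_j\in[0,\pi/2]$. With $L=L_j$, $\phi=\phi_{j-1}$ and $\phi'=\phi_{j+1}$, expanding both sides verifies

$$x_jx_{j+1}=L(1-L)\sin^2(\phi'-\phi)-\big(L\cos\phi\cos\phi'-(1-L)\sin\phi\sin\phi'\big)^2 .$$

As $p=\sin^2\theta$, inequality (5) implies $\phi_{j+1}-\phi_{j-1}\ge\theta$. For $j=0$ this is strict, because $L_1\ge x_0+p(1-x_0)>p$. Summing over $j=0,2,\dots,q$ gives $\pi/2>(q/2+1)\theta=\pi/2$, a contradiction.

**Odd $q$.** We first normalize the sequence. Let $\xi=\min\{x_0,x_{q+1}\}$. Consider all sequences $0\le L_{-1}\le\dots\le L_{q+1}\le1$ with $L_0\ge\xi$ and $L_q\le1-\xi$ that satisfy (5) for $x_j=L_j-L_{j-1}$. They form a non-empty compact set, and (5) forces every $x_j$ to be positive. Choose one that minimizes $\sum_j(L_j-\frac12)^2$.

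Fix $0\le j\le q$, and abbreviate

$$L=L_j,\quad x=x_j,\quad y=x_{j+1},\quad h=L(1-L),\quad c=1-2L .$$

We claim that

$$xy=ph\qquad\text{or}\qquad c(x-y)\le ph.\tag{6}$$

Suppose not. The reflection $L_i\mapsto1-L_{q-i}$ preserves our set and the objective, so we may assume $c>0$ and $x>y$. Then $x-y>ph/c\ge pL\ge px$, and so $(1-p)x^2>xy>ph$.

Increase $L_{j-1}$ slightly, which decreases $x$. Inequality $j$ of (5) was strict and remains valid. Inequality $j-2$, if present, only improves. Inequality $j-1$, if present, is equivalent to

$$L_{j-2}\le L+pc-(1-p)x-ph/x ,$$

and its right side grows as $x$ decreases, because $(1-p)x^2>ph$. Since $L_{j-1}<L<\frac12$, the objective decreases. This proves (6).

Now let $\omega=(\pi-\theta)/2$ and $\zeta=e^{\mathrm i\omega}$, so that $\zeta+\bar\zeta=\sqrt p$. For $0\le j\le q+1$, define

$$P_j=L_{j-1}+x_j\zeta/\sqrt p=L_j-x_j\bar\zeta/\sqrt p,\qquad \psi_j=\arg\big(P_j(1-P_j)\big).$$

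We have $\arg P_j\in(0,\omega]$ and $\arg(1-P_j)\in[-\omega,0)$. Hence $|\psi_j|<\omega$.

We show that $\psi_j-\psi_{j+1}\ge\theta$ for $0\le j\le q$. With the abbreviations above, let

$$g(t)=c+t\bar\zeta-(h/t)\zeta,\qquad t_1=x/\sqrt p,\qquad t_0=h\sqrt p/y .$$

Then $t_1\ge t_0$ by (5), with equality if $xy=ph$, and

$$P_j(1-P_j)=-t_1\bar\zeta\,g(t_1),\qquad P_{j+1}(1-P_{j+1})=(h/t_0)\,\zeta\,g(t_0).$$

For $t>0$ we have $\arg g(t)\in(-\pi,0)$. Therefore $\psi_j=\pi-\omega+\arg g(t_1)$ and $\psi_{j+1}=\omega+\arg g(t_0)$, which gives

$$\psi_j-\psi_{j+1}=\theta+\arg g(t_1)-\arg g(t_0).$$

Using $g(t)=c+(t-h/t)\cos\omega-\mathrm i\,(t+h/t)\sin\omega$, we compute

$$\operatorname{Im}\big(g(t_1)\overline{g(t_0)}\big)=\sin\omega\cdot\frac{t_1-t_0}{t_0t_1}\cdot\frac hy\cdot\big(xy+ph-c(x-y)\big).$$

This is non-negative by (6), so $\arg g(t_1)\ge\arg g(t_0)$, as required. Summing over $j$ yields

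$$(q+1)\theta\le\psi_0-\psi_{q+1}<2\omega=(q+1)\theta,$$

a contradiction. ∎

The value $p_q$ is best possible. We record the extremal sequences without their two end terms, which tend to zero.

**Lemma 8.** *If $0<p<p_q$, there are positive rationals $x_1,\dots,x_q$ with sum $1$ such that $x_1,x_q\ge p$ and $x_ix_{i+1}\ge pL_i(1-L_i)$ for $1\le i<q$, where $L_i=x_1+\dots+x_i$.*

*Proof.* By continuity, it suffices to give positive reals that satisfy the inequalities for $p=p_q$.

For even $q$, take $x_{2j-1}=x_{2j}=\tan\theta\sin j\theta\cos j\theta$. Then

$$L_{2j-1}=\sin^2j\theta,\qquad L_{2j}=\frac{\sin j\theta\,\sin(j+1)\theta}{\cos\theta},\qquad 1-L_{2j}=\frac{\cos j\theta\,\cos(j+1)\theta}{\cos\theta}.$$

Thus $L_q=1$ and $x_1=x_q=\sin^2\theta$. The ratio $x_ix_{i+1}/(L_i(1-L_i))$ is $\tan^2\theta$ for odd $i$ and $\sin^2\theta$ for even $i$.

For odd $q$, put $\gamma=\cos^2(\theta/2)$ and take

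$$\gamma x_{2j-1}=\sqrt{p_q}\,\sin j\theta\,\cos(j-\tfrac12)\theta,\qquad \gamma x_{2j}=\sqrt{p_q}\,\sin j\theta\,\cos(j+\tfrac12)\theta .$$

Then

$$
\begin{aligned}
\gamma L_{2j-1}&=\sin^2j\theta, & \gamma(1-L_{2j-1})&=\cos(j-\tfrac12)\theta\,\cos(j+\tfrac12)\theta,\\
\gamma L_{2j}&=\sin j\theta\,\sin(j+1)\theta, & \gamma(1-L_{2j})&=\cos^2(j+\tfrac12)\theta .
\end{aligned}
$$

Hence $L_q=1$, and all the inequalities hold with equality. ∎

We now return to the drop $q$ of the vector $s$. Note that $s_2=\dots=s_q$.

**Theorem 9.** *If $r\ge2$ and $p_qs_1+(1-p_q)s_2\le0$, then every coalition of every optimal outcome has diameter at most $q$.*

*Proof.* The hypothesis implies $s_2<0$ and $p:=-s_2/(s_1-s_2)\ge p_q$. Consider the open vector $s'=(s_1,s_2)$, and let $C$ be a coalition of an $s'$-optimal outcome. Splitting $C$ into $X$ and $C\setminus X$ does not increase the $s'$-welfare, so at least $p|X||C\setminus X|$ edges cross each such cut.

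Suppose that some agent of $C$ is at distance more than $q$ from $v\in C$ in $G[C]$. For $j\le q$, let $x_j$ be the fraction of $C$ at distance exactly $j$ from $v$, and let $x_{q+1}$ be the remaining fraction. These numbers satisfy (5), contrary to Lemma 7. So all coalitions of $s'$-optimal outcomes have diameter at most $q$.

We have $s(d)\le s'(d)$ for all $d$, with equality for $d\le q$. The two vectors therefore have the same optimal welfare, and every $s$-optimal outcome is $s'$-optimal. ∎

## 4 Constructing Coalitions of Large Diameter

### 4.1 A Certificate of Optimality

Our networks consist of a large *core*, of *anchors* that benefit from the core, and of *connectors* that provide short routes for others. The next lemma shows that these roles make the grand coalition better than every other outcome.

**Lemma 10.** *For every $\eta>0$ there is $M\ge1$, depending only on $\eta$ and $s$, with the following property. Suppose that the agents of $G$ are partitioned into a core $K$ of size $m$, anchors and connectors, so that:*

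- **(C1)** *for every partition of $K$, the sum of $s(\operatorname{dist}_G(u,v))$ over the separated pairs is at least $\eta$ times their number;*
- **(C2)** *every anchor $u$ satisfies $\sum_{v\in K}s(\operatorname{dist}_G(u,v))\ge\eta m$;*
- **(C3)** *at most $m/M$ agents lie outside $K$;*
- **(C4)** *every connector $y$ has a drop $d$ and disjoint sets $U_y,V_y\subseteq N\setminus K$ with $|U_y||V_y|\ge Mm$, such that any $u\in U_y$ and $v\in V_y$ are joined by exactly one path of length at most $d$, and $y$ is an inner vertex of that path;*
- **(C5)** *every agent lies in $U_y$ for at most $r$ connectors $y$.*

*Then the grand coalition is the unique optimal outcome.*

*Proof.* Let $\Pi\ne\{N\}$, and let $C$ be a coalition of $\Pi$ with the most core agents. Let $n_K$, $n_A$ and $n_Y$ be the numbers of core agents, anchors and connectors outside $C$. They are not all zero. We bound $\Delta=W(\{N\})-W(\Pi)$ pair by pair. A separated pair contributes $s(\operatorname{dist}_G(u,v))\ge-\lambda$, and any other pair contributes at least $0$.

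*Two core agents.* Each core agent is separated from at least $n_K$ others. By (C1), these pairs contribute at least $\eta n_Km/2$.

*One core agent.* Fix $u\notin K$ and consider its pairs with $K$. If $u\in C$, they contribute at least $-\lambda n_K$. An anchor outside $C$ shares its coalition with at most $n_K$ core agents, so by (C2) its pairs contribute at least $\eta m-s_1n_K$. The pairs of a connector outside $C$ contribute at least $-\lambda m$. By (C3), the total is at least

$$\eta n_Am-\lambda n_Ym-w(1)\,n_Km/M .$$

*No core agent.* At most $(n_A+n_Y)m/M$ of these pairs are separated. To bound their loss, call a connector $y\notin C$ *exposed* if at least half of $U_y$ lies in $C$. By (C3) and (C4) we have $|U_y|\ge M$. Hence, by (C5), at most $2r(n_A+n_Y)/M$ connectors outside $C$ are not exposed.

Let $y$ be exposed, $u\in U_y\cap C$ and $v\in V_y$. Then $\operatorname{dist}_G(u,v)\le d<\operatorname{dist}_\Pi(u,v)$. Since $d$ is a drop, this pair has loss at least $1$. So $y$ accounts for at least $Mm/2$ damaged pairs. Each pair is counted by fewer than $r$ connectors, as they all lie on its unique shortest path. If $M\ge4\lambda r$, the total loss is thus at least $2\lambda m$ per exposed connector. As in (1), the pairs with no core agent contribute at least

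$$2\lambda n_Ym-\lambda(4r+1)(n_A+n_Y)m/M .$$

Adding the three estimates gives

$$\frac\Delta m\ge\Big(\frac\eta2-\frac{w(1)}M\Big)n_K+\Big(\eta-\frac{\lambda(4r+1)}M\Big)n_A+\Big(\lambda-\frac{\lambda(4r+1)}M\Big)n_Y .$$

All three coefficients are positive when $M$ is large enough. ∎

### 4.2 The Construction

**Theorem 11.** *Let $r\ge2$ and $p_qs_1+(1-p_q)s_2>0$. For every integer $T\ge1$ there is a network with $2^{O(\rho^T)}$ agents and diameter at least $2T$ whose unique optimal outcome is the grand coalition. If $s_3>0$, the network can also be chosen to have treewidth $O(T)$.*

*Proof.* There are two versions of the construction. The *dense* version proves the first assertion and uses $\ell=q$. The *sparse* version proves the second and uses the smallest drop $\ell\ge3$, which exists because $s_3>0>s_\delta$. In both we build a small graph $H$ and then replace its vertices by sets of agents.

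**The Skeleton.** For a drop $d\ge2$, a *$d$-link* of two vertices $U$ and $V$ is a new $U$–$V$ path of length $d$. Its *top* is the vertex $Z$ at distance $\lfloor d/2\rfloor$ from $U$ along the path, and we write $U=U(Z)$ and $V=V(Z)$. The skeleton $H$ has three kinds of parts.

1. The *spine* is a path $K_1,\dots,K_\ell$.

2. A *launcher* of height $1$ consists of two new *leaves*, adjacent to $K_1$ and $K_\ell$ respectively, and an $\ell$-link of them. A launcher of height $j+1$ consists of two disjoint launchers of height $j$ and an $\ell$-link of their roots. In both cases the *root* is the top of the new link.

3. Put $a=\lfloor r/2\rfloor$ and $b=\lceil r/2\rceil$. Fix a finite group $\Gamma$ with elements $\alpha,\beta$ such that no non-empty reduced word of length at most $2r$ in $\alpha^{\pm1},\beta^{\pm1}$ equals the identity. It exists because free groups are residually finite; see also Margulis [1982]. A *tower* has vertices $Z_{i,g}$ for $-b<i\le T$ and $g\in\Gamma$. For $i\le0$, the vertex $Z_{i,g}$ is the root of its own launcher of height $r$. For $i\ge1$, it is the top of an $r$-link of
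$$U(Z_{i,g})=Z_{i-a,\,g\alpha}\qquad\text{and}\qquad V(Z_{i,g})=Z_{i-b,\,g\beta}.$$
These $r$-links are part of the tower.

The graph $H$ consists of the spine and two disjoint towers with their launchers. We call the leaves and the tops of links *nodes*. Every node is $U(Z)$ for at most one node $Z$.

**Claim.** *Each $d$-link is the only path of length at most $d$ between its ends in $H$.*

*Proof of the claim.* Let $e=\lfloor\ell/2\rfloor\ge1$. A launcher of height $r$ is a tree, attached to the rest of $H$ only at its root and its leaves. Give the leaves height $0$, and give the root of each launcher the height of that launcher. A node of height $j$ is then at distance at least $je+1$ from the spine.

Consider first a link in a tower. A path of length at most $r$ between its ends cannot reach the spine, so it stays in the tower. Two such paths would create a cycle of length at most $2r$. Label the two halves of each link by $\alpha$ and $\beta$, and direct them away from its top. Each node has at most one incoming and one outgoing half of each label. The cycle would therefore spell a non-empty reduced word of length at most $2r$ equal to the identity, which is impossible.

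Now consider a link of $U$ and $V$ in a launcher. Any other $U$–$V$ path visits the spine. If $U$ and $V$ are not leaves, it has length at least $2e+2>\ell$.

Suppose that $U$ and $V$ are leaves. If the path begins or ends along the link, it passes the top of the link between that end and the spine. Its length is then at least $e+(e+1)+1>\ell$. Otherwise it consists of the edges $UK_1$ and $K_\ell V$ and a $K_1$–$K_\ell$ path. The latter has length at least $\ell-1$, since leaving the spine and returning to it takes at least $2e+2$ steps. Again the total length exceeds $\ell$. ∎

**The Network.** Define $f(Z)=2$ for leaves, and $f(Z)=f(U(Z))+f(V(Z))$ for all other nodes. Roots of launchers of height $r$ have $f=2^{r+1}$. Since $\rho^i=\rho^{i-a}+\rho^{i-b}$, induction gives

$$2^{r+1}\rho^{i}\le f(Z_{i,g})\le2^{r+1}\rho^{i+b}.\tag{7}$$

Let $F=O(\rho^T)$ be the largest value of $f$. Put $m=m_0\mu^F$, where the integer constants $m_0\ge1$ and $\mu\ge2$ are chosen below. Replace each node $Z$ by an independent set of $m\mu^{1-f(Z)}$ agents, also denoted $Z$.

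Realize a $d$-link with top $Z$ and ends $U,V$ as follows.

- Split $U$ into $|Z|$ equal groups $U_z$, one for each $z\in Z$. Each has $\mu^{f(V)}$ agents, so $|U_z||V|=\mu m$.
- Give each $z\in Z$ a *private path* on $\lfloor d/2\rfloor$ vertices that starts at $z$. Join its last vertex to all of $U_z$.
- If $d\ge3$, add one *shared path* on $\lceil d/2\rceil-1$ new vertices. Join its first vertex to all of $Z$ and its last vertex to all of $V$. If $d=2$, join $Z$ completely to $V$.

Replace each spine vertex $K_i$ by a set of agents as described next. Join consecutive spine sets completely, and join each leaf set completely to its neighbor on the spine. The agents on private and shared paths are the connectors. All other agents outside the core are anchors.

**The Dense Core.** Choose $0<p<p_q$ with $\eta:=ps_1+(1-p)s_2>0$. Take $x_1,\dots,x_q$ from Lemma 8, and let $m_0$ be a common denominator. Let $K_i$ be a clique on $x_im$ agents, and let the core be $K=K_1\cup\dots\cup K_q$.

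Every anchor is adjacent to at least $pm$ core agents and is within distance $q$ of all of them. As $s_q=s_2$, this proves (C2).

For (C1), connect each pair of core agents by a uniformly random shortest path in $G[K]$. An edge inside a clique carries one path. By symmetry, an edge between $K_i$ and $K_{i+1}$ carries $L_i(1-L_i)/(x_ix_{i+1})\le1/p$ paths in expectation. The path of a separated pair contains a separated edge. So in every partition of $K$, at least a $p$-fraction of the separated pairs are edges. These score $s_1$ and all others score $s_2$, which proves (C1).

**The Sparse Core.** Let $m_0=1$. The core is $K=K_2$, an independent set of $m$ agents, and every other $K_i$ is a single agent. Each core agent is within distance $\ell$ of all core agents and anchors. Since $s_\ell=s_3\ge1$, conditions (C1) and (C2) hold with $\eta=1$.

**Optimality.** In either version, let $M$ be given by Lemma 10. The number of agents outside the core is at most

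$$\ell+r\sum_Z|Z|\le\ell+\frac{rm}{\mu}\sum_Z2^{2-f(Z)} .$$

The last sum is bounded independently of $T$ and $\mu$. Indeed, the launchers contain $O(1)$ nodes, there are $2|\Gamma|$ tower nodes for each $i$, and (7) applies. Hence (C3) holds for a sufficiently large constant $\mu\ge M$.

Consider a $d$-link with top $Z$ and ends $U,V$. For $y$ on the private path of $z$, put $U_y=U_z$ and $V_y=V$. For $y$ on the shared path, put $U_y=U$ and $V_y=V$. In both cases $|U_y||V_y|\ge\mu m\ge Mm$.

The natural projection from $G$ to $H$ sends each edge to an edge or to a single spine vertex. By the claim, a path of length at most $d$ from $u\in U_z$ to $v\in V$ projects onto the link. There is exactly one such path, and it runs through the private path of $z$ and the shared path, if there is one. This proves (C4). Each node is $U(Z)$ for at most one $Z$, so each agent lies in at most $r-1$ sets $U_y$, and (C5) holds as well. By Lemma 10, the grand coalition is the unique optimal outcome.

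**Size, Diameter and Treewidth.** There are at most $2m=2^{O(\rho^T)}$ agents. Assign level $i$ to $Z_{i,g}$ and interpolate along the two halves of each link. Levels then change by one along each edge of a tower, and a tower can be left only at a level of at most $0$. Agents at level $T$ in different towers are therefore at distance at least $2T$.

In the sparse version every link has $d\ge3$. Delete the shared paths and the sets $K_i$ with $i\ne2$, which together contain $O(T)$ agents. The core agents become isolated. Direct each remaining edge from the side of $U(Z)$ towards $Z$. This orientation is acyclic and has out-degree at most one, so the remaining graph is a forest. The treewidth is thus $O(T)$. ∎

Taking $T=\log_\rho\log n-O(1)$ and combining Theorem 11 with Corollary 6 and Theorem 9, we obtain our main result.

**Theorem 12.** *Let $s$ be an open scoring vector with $s_1>0>s_\delta$.*

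1. *If $r=1$, then $D_s(n)=O(1)$.*
2. *If $r\ge2$ and $p_qs_1+(1-p_q)s_2\le0$, then $D_s(n)\le q$.*
3. *In all other cases, $D_s(n)=2\log_\rho\log n+O(1)$. The lower bound is attained on networks with a unique optimal outcome.*

## 5 Tree-Like Networks

The networks of Theorem 11 have treewidth that grows with their diameter. We now show that this is unavoidable. The key fact is that a large set with few neighbors contains an agent who is close to a constant fraction of the network.

**Lemma 13.** *Let $G$ be a cohesive network with $n$ agents, and let $\sigma\ge1$. If $X\subseteq N$ satisfies $|\partial X|\le\sigma$ and $|X|\ge2r\sigma^2$, then some $x\in X$ has $|B(x,r)|\ge n/(8\kappa)$.*

*Proof.* For each pair in $\partial X$ at distance at most $r$, mark the inner vertices of one shortest path between them. This marks at most $r\sigma^2\le|X|/2$ agents. Move every unmarked agent of $X$ into a singleton coalition, and keep all other agents together. This separates at least $(|X|/2)(n-1)/2\ge|X|n/8$ pairs.

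No pair of agents outside $X$ is damaged. Indeed, on a shortest path of length at most $r$ between them, each excursion through $X$ can be replaced by a marked path. So at most $\sum_{x\in X}|B(x,r)|$ pairs are damaged, and Observation 1 completes the proof. ∎

**Theorem 14.** *Let $s$ be an open scoring vector with $s_1>0>s_\delta$.*

1. *We have $D^{\mathrm{tw}}_s(k)=O(k)$.*
2. *If $s_3>0$, then $D^{\mathrm{tw}}_s(k)=\Theta(k)$.*
3. *If $s$ falls under case 3 of Theorem 12, and $s_2\le0$ or $r=2$, then $D^{\mathrm{tw}}_s(k)=2\log_\rho\log k+O(1)$.*

*Proof.* For the upper bounds, let $G$ be a cohesive network with $n\ge2$ agents and treewidth at most $k$. By Corollary 6, we may assume $r\ge2$.

**The Linear Bound.** If $n$ is bounded by a constant or $n<(k+1)^{24}$, Corollary 6 suffices. Otherwise, apply Proposition 2 with $t=n^{1/6}$. We obtain a set $S$ of size at most $\sigma=2n^{5/24}$. Each component of $G-S$ has at most $n^{5/6}$ agents and at most $2k+2$ neighbors. By Lemma 4, and since $n$ is large, every agent $v$ satisfies

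$$|B(v,r)|\ge\frac{n^{1/2}}{2\kappa}\ge2r\sigma^2+\sigma,\qquad |B(v,3r)|\ge\frac{n^{7/8}}{2\kappa}>n^{5/6}.$$

Fix $v$, and let $X$ be the union of the components of $G-S$ that meet $B(v,r)$. Then $\partial X\subseteq S$ and $|X|\ge2r\sigma^2$. By Lemma 13, one of these components, say $Q$, contains an agent $x$ with $|B(x,r)|\ge n/(8\kappa)$.

No ball of radius $3r$ fits inside $Q$. Hence $Q$ is covered by the at most $2k+2$ balls of radius $3r$ centered in $\partial Q$. As $Q$ is connected, any two of its agents are at distance at most $(2k+2)(6r+1)$ in $G$. So a ball of radius $O(k)$ around $v$ contains $B(x,r)$. By Lemma 5, a further $O(1)$ steps reach more than half of the agents. This holds for every $v$, so the diameter is $O(k)$. Statement 1 follows, and with Theorem 11 so does statement 2.

**The Doubly Logarithmic Bound.** The lower bound in statement 3 follows from $D_s^{\mathrm{tw}}(k)\ge D_s(k)$.

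Suppose that $s_2\le0$. Only edges have positive score, and $W(\{N\})\ge0$. Hence at most $s_1kn$ pairs are at distance more than $r$. If the diameter exceeds $5r$, there are two balls of radius $2r$ at distance more than $r$ from each other. By Lemma 4, they provide at least $n^{3/2}/(4\kappa^2)$ such pairs. So either the diameter is at most $5r$, or $n=O(k^2)$ and Corollary 6 gives the bound.

Suppose that $r=2$. Moving one agent $z$ into a singleton coalition damages only pairs that contain $z$ and pairs of neighbors of $z$. By Observation 1,

$$|B(z,2)|\ge\frac{n}{4\kappa}\qquad\text{or}\qquad \deg(z)^2\ge\frac{n}{4\kappa}.$$

Fix an agent $v$. If the first alternative holds for some $z\in B(v,1)$, then $|B(v,3)|\ge n/(4\kappa)$. Otherwise $B(v,2)$ spans at least $n/(8\kappa)$ edges, and so it has at least $n/(8\kappa k)$ agents. In both cases Lemma 5 applies with $t=3$ and $\Lambda=8\kappa k$, and gives the bound. ∎

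**Corollary 15.** *For every fixed open scoring vector with $s_1>0>s_\delta$ and every fixed $k$, an optimal outcome can be computed in polynomial time on networks of treewidth at most $k$.*

*Proof.* Let $\Delta=O(k)$ be the bound from Theorem 14. Apply Proposition 3 to the vector $(s(1),\dots,s(\Delta))$, with larger distances scoring $-\infty$. This change increases the welfare of no outcome, and it preserves the welfare of every $s$-optimal outcome. The computed outcome is therefore $s$-optimal. ∎

## 6 Conclusions and Future Research Directions

The small-world property of individually rational coalitions does not carry over to welfare-maximizing ones under open scoring vectors. Whether it fails depends only on $s_1$, $s_2$ and the first drop after distance $1$, if there is one. How quickly the diameter then grows depends only on the last drop.

Two questions remain. First, Theorem 14 does not determine $D^{\mathrm{tw}}_s(k)$ when $s_2>0\ge s_3$ and $r\ge3$. Our results place it between $2\log_\rho\log k-O(1)$ and $O(k)$. Second, the proof of the linear bound needs components with few neighbors, and small separators alone do not provide these. It would be interesting to know whether the diameter is bounded on planar networks, or more generally on networks that exclude a fixed minor.

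## References

[Balliu et al., 2019] A. Balliu, M. Flammini, G. Melideo, and D. Olivetti. On non-cooperativeness in social distance games. *Journal of Artificial Intelligence Research*, 66:625–653, 2019.

[Brânzei and Larson, 2011] S. Brânzei and K. Larson. Social distance games. In *IJCAI*, 2011.

[Cygan et al., 2015] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[Flammini et al., 2021] M. Flammini, B. Kodric, M. Olsen, and G. Varricchio. Distance hedonic games. In *SOFSEM*, 2021.

[Fomin et al., 2012] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar F-deletion: Approximation, kernelization and optimal FPT algorithms. In *FOCS*, 2012.

[Ganian et al., 2023] R. Ganian, T. Hamm, D. Knop, S. Roy, Š. Schierreich, and O. Suchý. Maximizing social welfare in score-based social distance games. arXiv:2312.07632, 2023. Short version in *TARK 2023*, EPTCS 379, pages 272–286.

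[Leighton and Rao, 1999] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[Margulis, 1982] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 2(1):71–78, 1982.

[Okubo et al., 2019] M. Okubo, T. Hanaka, and H. Ono. Optimal partition of a tree with social distance. In *WALCOM*, 2019. arXiv:1809.03392.

[Traag et al., 2011] V. A. Traag, P. Van Dooren, and Y. Nesterov. Narrow scope for resolution-limit-free community detection. *Physical Review E*, 84:016114, 2011.

[Veldt et al., 2018] N. Veldt, D. F. Gleich, and A. Wirth. A correlation clustering framework for community detection. In *WWW*, 2018. See also arXiv:1712.05825.
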